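\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{D_{TV}}
\newcommand{\KL}{D_{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}

\title{Sample Amplification Is Easier than Learning\\ in Every Regular Parametric Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For which models can a dataset be enlarged before its distribution can be learned? An $(n,n+m)$ \emph{amplification procedure} turns $n$ independent draws from an unknown member of a class into $n+m$ points that are close in total variation to $n+m$ independent draws. Axelrod, Garg, Sharan and Valiant showed that about $\sqrt d$ samples suffice to amplify a $d$-dimensional Gaussian with unknown mean, whereas learning it takes about $d$. Known separations of this kind rely on independent coordinates, an explicit sufficient statistic, or an estimator with moderate $\chi^2$ error. We show that smoothness is enough. Every $d$-parameter family, discrete or continuous, that satisfies dimension-free versions of the classical regularity conditions can be amplified from $O((d\log d)^{3/4})$ samples, although learning it takes $\Omega(d)$. We also determine how much smoothness such a separation needs. A H\"older continuous Hessian of the log-likelihood, with any positive exponent, gives a polynomial separation, while a bounded Hessian does not. The square root is not universal: some regular family requires $\Omega(d^{2/3}/\log^2 d)$ samples. Finally, we recover the square root for location families. For every noise distribution with a Lipschitz score and a Poincar\'e inequality, the number of samples that can be added is $\Theta(n/\sqrt d)$.
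\end{abstract}

\section{Regularity, Learning, and Sample Amplification}

Is the ability to amplify without learning a special feature of a few distributions, or should we expect it of statistical models in general? Axelrod, Garg, Sharan and Valiant~\cite{AGSV} discovered the phenomenon for discrete distributions and for Gaussians with unknown mean. They asked which other classes exhibit it, and what other kinds of amplification algorithm exist. In this work we show that it occurs in every regular parametric family.

The difficulty is visible in the Gaussian case. With $n\ll d$ samples, the fitted distribution is almost singular with respect to the true one, and a single point drawn from it can be picked out of a dataset. The amplifier of~\cite{AGSV} succeeds because it also edits the genuine points, by a shift that cancels their correlation with the new point. This edit uses the linear structure of the Gaussian. In a general model the data might be strings or graphs, and it is not clear what an edit should be. Nor can we appeal to the Gaussian approximations of asymptotic statistics, since these need more samples than parameters.

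We replace Gaussian approximation by a counting argument. The information about the parameter in a small block of samples is nearly captured by a symmetric statistic of about $d\log d$ bits. Such a statistic can say little about any one member of the block. We therefore place a synthetic point in the block, keep only the statistic, and generate the whole block afresh.

\subsection{Formal Problem Definition}

We use the definition of~\cite{AGSV}, except that $m$ denotes the number of \emph{added} samples.

\begin{definition}
For a class $\cC$ of distributions on a domain $\mathcal X$, let
\[
\err(n,m)=\inf_A\ \sup_{P\in\cC}\ \TV\big(A(P^n),P^{n+m}\big),
\]
where $A$ ranges over randomized maps from $\mathcal X^n$ to $\mathcal X^{n+m}$. The class \emph{admits $(n,n+m)$ amplification} if some $A$ has error at most $1/3$.
\end{definition}

Equivalently, the output must fool a verifier who knows $P$ but has not seen the input. Unused samples can be passed through, so $\err(n,m)$ is nonincreasing in $n$. Errors add when amplifiers are composed.

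Let $P_\theta$, $\theta\in\R^d$, have positive densities $p_\theta$ with respect to a $\sigma$-finite measure on a standard Borel space. Assume that $\ell_\theta(x)=\log p_\theta(x)$ is twice continuously differentiable in $\theta$, with gradient $s_\theta(x)$ (the score) and Hessian $H_\theta(x)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}\label{def:reg}
Let $\kappa\ge1$ and $0<\alpha\le1$. The class $\cC=\{P_\theta:\theta\in\Theta\}$, where $\Theta\subseteq\R^d$, is \emph{$(\kappa,\alpha)$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] \emph{Smoothness.} For all $x$ and all $\theta,\theta'\in\R^d$,
\[
\|H_\theta(x)\|\le\kappa,\qquad \|H_\theta(x)-H_{\theta'}(x)\|\le\kappa\|\theta-\theta'\|_\infty^\alpha .
\]
\item[(R2)] \emph{Nondegeneracy.} For $\theta\in\Theta$, the Fisher information $J_\theta=-\E_\theta H_\theta$ satisfies $J_\theta\succeq I/\kappa$.
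\item[(R3)] \emph{Identifiability.} Either $\ell_\theta(x)$ is concave in $\theta$, or there is an estimator that uses $\lceil\sqrt d\rceil$ samples and, for every $\theta\in\Theta$, has $\ell_\infty$ error at most the constant $r_0=\frac13(4\kappa^2)^{-1/\alpha}$ with probability at least $1-1/d$.
\end{enumerate}
\end{definition}

The case $\alpha=1$ corresponds to the usual assumption of a bounded third derivative. Condition (R3) serves only to select the right local maximum of the likelihood, and it is automatic when $\Theta$ is a cube of small constant side. Nothing is assumed about how $p_\theta(x)$ varies with $x$.

\begin{example}\label{ex:ar}
Consider tuning the biases of a fixed autoregressive model. A sample is a string $x\in\{0,1\}^d$, generated by
\[
\Pr[x_j=1\mid x_1,\dots,x_{j-1}]=\sigma\big(\theta_j+h_j(x_1,\dots,x_{j-1})\big),\qquad \theta\in[-1,1]^d .
\]
Here $\sigma$ is the logistic function and the $h_j$ are arbitrary known functions into $[-1,1]$, such as deep networks. The Hessian is diagonal, with entries $-\sigma'(\theta_j+h_j)$, so the class is $(10,1)$-regular. In general it is neither a product family nor a $d$-dimensional exponential family, and flipping one bit can change every later conditional probability.
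\end{example}

\subsection{Summary of Results}

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $\alpha$, and $d\ge3$. Our main result is an amplifier for all regular families.

\begin{theorem}\label{thm:upper}
For every $(\kappa,\alpha)$-regular class, all $n\le d$ and all $m\ge1$,
\[
\err(n,m)\le C\left(\frac{m^2(d\log d)^3}{n^{3+\alpha}}\right)^{1/5}.
\]
In particular, for large $d$ the class admits $(n,n+1)$ amplification once $n\ge C(d\log d)^{3/(3+\alpha)}$.
\end{theorem}

For $\alpha=1$, amplification starts by $n=O((d\log d)^{3/4})$, and $\lfloor cn^2/(d\log d)^{3/2}\rfloor$ samples can be added. At $n=d$ this is within logarithmic factors of the Gaussian optimum $\Theta(\sqrt d)$. A standard argument shows that learning needs polynomially more data in each of these families.

\begin{proposition}\label{prop:learn}
If the class is $(\kappa,\alpha)$-regular and $\Theta$ contains a Euclidean unit ball, then for large $d$, learning it to total variation distance $c$ with probability $2/3$ requires at least $cd$ samples.
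\end{proposition}

One might expect the true threshold to be $\sqrt d$, as it is for Gaussians, and the continuity of the Hessian to be a convenience. Our second result shows that both expectations are wrong.

\begin{theorem}\label{thm:lower}
For every $\alpha\in[0,1]$ and all large $d$, there is a family with $\Theta=[-1,1]^d$ and concave log-likelihood that satisfies (R1) and (R2) with $\kappa=2$, and that does not admit $(n,n+1)$ amplification for any
\[
n\le c\,\big(d/\log^3 d\big)^{2/(2+\alpha)}.
\]
\end{theorem}

With $\alpha=1$, this is a regular family that needs $\Omega(d^{2/3}/\log^2d)$ samples. With $\alpha=0$, it is a family with bounded Hessian that needs $\Omega(d/\log^3d)$. Thus \emph{smoothness guarantees a polynomial saving over the number of parameters if and only if $\alpha>0$}. We do not determine the worst-case exponent. For $\alpha=1$, the two theorems place it between $2/3$ and $3/4$.

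Our third result is a tight bound when the unknown parameter is a location. Call a density $f=e^{-V}$ on $\R^d$ \emph{$\kappa$-conditioned} if $V$ is twice continuously differentiable, $\|\nabla^2V\|\le\kappa$, and the Poincar\'e inequality $\Var_f\phi\le\E_f|\nabla\phi|^2$ holds for all locally Lipschitz $\phi$. This includes every density with $I\preceq\nabla^2V\preceq\kappa I$ (see~\cite{BGL}), but it does not require log-concavity.

\begin{theorem}\label{thm:loc}
Let $f$ be a known $\kappa$-conditioned density and let $\cC=\{f(\cdot-\theta):\theta\in\R^d\}$. Then for all $n,m\ge1$,
\[
\err(n,m)\le Cm\sqrt d/n .
\]
The resulting amplification size is optimal for every such $f$: if $d\ge C$ and $m\ge Cn/\sqrt d$, then $\cC$ does not admit $(n,n+m)$ amplification.
\end{theorem}

The amplifier here is explicit. Each added point costs one draw from $f$, $O(n)$ evaluations of $\nabla V$, and two multiplications by the inverse Fisher information.

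\subsection{Open Directions}

\paragraph{The Worst-Case Exponent.}
Our analysis requires the regenerated block to look genuine even to a verifier who knows its position. Shuffling it among the untouched samples might hide larger errors.
\begin{quote}\emph{Can every $(\kappa,1)$-regular family be amplified from $d^{2/3}$ samples, up to logarithmic factors? Does the exponent approach $1/2$ as more derivatives are bounded?}\end{quote}

\paragraph{Efficient Amplifiers.}
Theorem~\ref{thm:upper} is a statement about sample size. Its algorithm samples from a distribution conditioned on a $d$-dimensional sum, and we make no claim that this can be done quickly.
\begin{quote}\emph{Can the models of Example~\ref{ex:ar} be amplified from $d^{1-c}$ samples in polynomial time, given oracle access to the functions $h_j$?}\end{quote}

\subsection{Related Work}

The closest work is that of Axelrod, Garg, Han, Sharan and Valiant~\cite{AGHSV}, who gave two general amplifiers. The first regenerates the data from a sufficient statistic. It covers continuous exponential families under a moment condition, but its general analysis uses a central limit theorem that, as they note, needs $n=\Omega(d)$. For smaller $n$ they treat product families and particular models, such as Gaussians with unknown covariance. The second amplifier shuffles in draws from an estimate with controlled $\chi^2$ error. It keeps the input, so by a lower bound of~\cite{AGSV} it cannot amplify even a Gaussian mean when $n\ll d/\log d$, unless it is applied separately to independent coordinates. To our knowledge, no bound of the form $d^{1-c}$ was known for general regular families, or for location families with dependent non-Gaussian noise.

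As observed in~\cite{AGHSV}, $\err(n,m)$ is Le Cam's deficiency between two product experiments. Le Cam~\cite{LeCam74} proved a bound of order $\sqrt{Dm/n}$ for a related quantity, where $D$ is a dimension of the model, and Mammen~\cite{Mammen} obtained the order $m/n$ under dimensionality conditions. These results concern sample sizes that are large compared with the dimension. The same is true of likelihood asymptotics with a growing number of parameters~\cite{Portnoy}.

More recently, Bansal, Caro and Mahajan~\cite{BCM} showed that amplifying parities is as hard as learning them. Theorem~\ref{thm:lower} embeds this linear independence obstruction, a version of which also appears in~\cite{AGHSV}, in a smooth family. Risteski and Vuong~\cite{RV} give computational hardness results for Ising models. Feldman, Kale, Majid and Talwar~\cite{FKMT} apply amplification to estimating the probabilities of data-dependent events.

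Several of our tools come from elsewhere. Local approximation by exponential families goes back to Le Cam~\cite{LeCam60}. Barber and Janson~\cite{BJ} resample data given an approximately sufficient statistic, for the purpose of testing. The insensitivity of a short summary to one of many independent inputs is central to Drucker's work on instance compression~\cite{Drucker}. Lemma~\ref{lem:sdpi} adapts bounds of Barnes, Han and \"Ozg\"ur~\cite{BHO,BO} on the Fisher information in a short message. The lower bounds use Wyner's soft covering idea~\cite{Wyner} and the information density method of channel coding converses~\cite{VH}. Our location amplifier extends the decorrelating shift of~\cite{AGSV} using the shear maps of Hamiltonian Monte Carlo~\cite{Neal}. Bounding the energy error of such maps by integration by parts is in the spirit of~\cite{WSC}.

\section{Algorithms and Proof Overview}

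\subsection{Regular Families}

\paragraph{Intuition via One Synthetic Point.}
Take $m=\alpha=1$ and ignore logarithms. Fit $\hat\theta$ on a batch of $n$ samples and draw $Z$ from $P_{\hat\theta}$. Although $|\hat\theta-\theta|^2\approx d/n$ is large, the error points in a random direction. Once it is averaged out, $Z$ has almost the right distribution. What gives $Z$ away is its dependence on the batch.

Now put $Z$ in a block with $R-1$ genuine samples, and keep only a symmetric statistic $S$ with about $d$ bits. By symmetry, $S$ holds about $d/R$ bits on $Z$. Since the error of $\hat\theta$ has variance about $1/n$ in each direction, a bit on $Z$ is worth only about $1/n$ bits on the batch. The dependence that survives in $S$ is therefore about $d/(nR)$, which is small when $R\gg d/n$.

\paragraph{Algorithm and Upper Bound.}
It remains to regenerate the block from $S$. We construct from the data a $d$-dimensional exponential family, one of whose members is within Hellinger distance $\delta\approx d/n^{3/2}$ of $P_\theta$. We cannot tell which member, but all members have the same conditional law given the sufficient statistic. Regeneration succeeds if $R\delta^2\ll1$. The two requirements on $R$ are compatible when $n\gg d^{3/4}$.

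\medskip
\noindent\textbf{Algorithm 1 (regular families).} The input is six batches of $n$ samples, numbered $0$ to $5$, and integers $m\le R\le n$.
\begin{enumerate}
\item For $j=1,\dots,4$, let $\theta_j$ maximize the likelihood of batch $j$. If the log-likelihood is not concave, maximize only over the $\ell_\infty$ ball of radius $2r_0$ around the estimate that (R3) gives on batch $0$.
\item Let $T(x)$ be $s_{\theta_3}(x)$ rounded to the nearest point of $d^{-1}\mathbb Z^d$, and let
\[
g(x)=\ell_{\theta_1}(x)-\tfrac12\ip{\theta_1-\theta_2}{s_{\theta_1}(x)-s_{\theta_3}(x)}.
\]
\item Draw $Z_1,\dots,Z_m$ from $P_{\theta_4}$ and take $X_1,\dots,X_{R-m}$ from batch $5$. Set $t=\sum_jT(Z_j)+\sum_iT(X_i)$.
\item Draw $(Y_1,\dots,Y_R)$ from the density proportional to $\mathbf 1\{\sum_iT(y_i)=t\}\prod_ie^{g(y_i)}$.
\item Return the input with $X_1,\dots,X_{R-m}$ replaced by $Y_1,\dots,Y_R$.
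\end{enumerate}
If a maximizer does not exist, or the density cannot be normalized, that step returns a fixed default value.

\paragraph{Lower Bound.}
After $n$ Gaussian observations, exponentially many candidates for the mean remain, at mutual distances of order $\sqrt{d/n}$. We attach a secret parity function to each candidate, and append to each observation an example labeled by that parity. The candidates are far enough apart that their parities can be switched on and off smoothly as $\theta$ moves between them. The Gaussian observations reveal almost nothing about the secret. An amplifier must then produce $n+1$ independent linear equations from $n$.

\subsection{Location Families}

\paragraph{Algorithm and Upper Bound.}
In a location family the samples can be moved continuously, so they need not be regenerated. Assume without loss of generality that $f$ has mean zero, and write $G=\nabla V$ and $J=\E_f\,GG^\top$.

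\medskip
\noindent\textbf{Algorithm 2 (location families).} The input is $X_1,\dots,X_{2n}$.
\begin{enumerate}
\item Let $\Delta$ be the mean of $X_{n+1},\dots,X_{2n}$, and draw $\zeta$ from $f$.
\item Set $Y_i=X_i-J^{-1}G(\zeta)/n$ for $i=1,\dots,n$.
\item Set $Y_0=\zeta+\Delta+\frac1n\sum_{i=1}^nJ^{-1}G(Y_i-\Delta)$.
\item Return $Y_0,Y_1,\dots,Y_n,X_{n+1},\dots,X_{2n}$.
\end{enumerate}
Steps 2 and 3 preserve volume, so we only need to show that they nearly preserve the sum of $V$ over all the points. The change in this sum contains two terms of order $d/n$. Integration by parts shows that they cancel up to fluctuations of order $\sqrt d/n$.

\paragraph{Lower Bound.}
Under a Gaussian prior, the verifier measures how much information the dataset carries about $\theta$. This quantity fluctuates by $O(\sqrt d)$, and $m$ more genuine samples raise it by $\Omega(md/n)$. Processing the data is unlikely to raise it by more than a constant.

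\section{Proofs: Regular Families}

We write $D_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\TV\le D_H$, that $D_H^2\le\chi^2$, and that $D_H^2$ is subadditive over products. A random vector $W\in\R^d$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\ip hW}\le e^{\sigma^2|h|^2/2}$ for all $h$. We use three standard facts; see~\cite{BLM} for the first two and~\cite{Tropp} for the third.

\begin{fact}\label{f:sg}
Let $W$ be $\sigma^2$-subgaussian under a law $\nu$.
\begin{enumerate}
\item[(a)] $\E e^{t|W|^2/2}\le(1-t\sigma^2)^{-d/2}$ for $0\le t<\sigma^{-2}$, and $\E|W|^4\le C\sigma^4d^2$. With probability at least $1-1/d$, both $|W|\le C\sigma\sqrt d$ and $\|W\|_\infty\le C\sigma\sqrt{\log d}$.
\item[(b)] For every law $\nu'$, $|\E_{\nu'}W|^2\le2\sigma^2\KL(\nu'\|\nu)$. Hence $\E|\E[W\mid S]|^2\le2\sigma^2I(W;S)$ for every random variable $S$, where $I(\cdot\,;\cdot)$ is mutual information.
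\end{enumerate}
\end{fact}

\begin{fact}[Efron--Stein]\label{f:es}
If $F$ is a function of $n$ independent variables, and $F_i$ is any function of all but the $i$th of them, then $\Var F\le\sum_i\E(F-F_i)^2$.
\end{fact}

\begin{fact}[Matrix Hoeffding]\label{f:mh}
The average of $n$ independent, centered, symmetric $d\times d$ matrices of norm at most $K$ has norm at least $t$ with probability at most $2de^{-nt^2/(8K^2)}$.
\end{fact}

The bound on the Hessian gives, for all $\theta,h\in\R^d$,
\begin{equation}\label{eq:taylor}
\big|\ell_{\theta+h}(x)-\ell_\theta(x)-\ip h{s_\theta(x)}\big|\le\kappa|h|^2/2 .
\end{equation}
Since $p_{\theta+h}$ integrates to one, $s_\theta$ is $\kappa$-subgaussian under $P_\theta$. This justifies differentiating $\int p_\theta=1$ twice, so $\E_\theta s_\theta=0$ and $\E_\theta s_\theta s_\theta^\top=J_\theta$. Taking expectations in~\eqref{eq:taylor} gives
\begin{equation}\label{eq:kl}
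\KL(P_\theta\|P_{\theta+h})\le\kappa|h|^2/2 .
\end{equation}

\subsection{Upper Bound}

We prove Theorem~\ref{thm:upper} for an input of $6n$ samples with $n\le d$, which affects only the constant. Put
\[
L=\log d,\qquad b=\frac{L\sqrt d}{n^{(1+\alpha)/2}},\qquad \delta=b\sqrt{\frac dn},\qquad \eta=\frac{m^2\delta^2dL}{n}=\frac{m^2(dL)^3}{n^{3+\alpha}} .
\]
The goal is error $C\eta^{1/5}$, so we may assume that $\eta$ is below a small constant. As $n\le d$, this forces $d$ to be large and $n\ge d^{3/4}$. We also have
\begin{equation}\label{eq:scales}
\frac1d\le\frac1{\sqrt n}\le\frac{\sqrt d}n\le\frac d{n^{3/2}}\le\delta,\qquad b\le\delta,\qquad m\delta\le\sqrt\eta .
\end{equation}
We run Algorithm 1 with $R=\lceil\eta^{2/5}/\delta^2\rceil$. By~\eqref{eq:scales}, $m\le R\le n$ and
\begin{equation}\label{eq:R}
R\delta^2\le2\eta^{2/5},\qquad \frac{m^2dL}{nR}\le\eta^{3/5}.
\end{equation}

Fix the true parameter $\theta\in\Theta$, and drop it from $P,p,\ell,s,H,J$. Let $\xi(x)=J^{-1}s(x)$, and let $u_j$ be the average of $\xi$ over batch $j$. The vectors $u_1,\dots,u_4$ are independent and $(\kappa^3/n)$-subgaussian. Call $u$ \emph{typical} if $|u|\le C\sqrt{d/n}$ and $\|u\|_\infty\le C\sqrt{L/n}$, with the constant given by Fact~\ref{f:sg}(a). If $u$ is typical, or a sum of two typical vectors, then (R1) gives, uniformly in $x$,
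\begin{equation}\label{eq:quad}
\ell_{\theta+u}=\ell+\ip us+\tfrac12u^\top Hu+O(\delta),\qquad |s_{\theta+u}-s-Hu|\le Cb .
\end{equation}

We first show that each estimate is close to a linear function of its batch.

\begin{lemma}\label{lem:pilot}
For each $j$, with probability at least $1-3/d$, the vector $u_j$ is typical and $|\theta_j-\theta-u_j|\le Cb$.
\end{lemma}

\begin{proof}
Let $F$ be the average log-likelihood of batch $j$. With the stated probability, $u_j$ is typical, the coarse estimate is accurate if one is used, and $\|\nabla^2F(\theta)+J\|\le C\sqrt{L/n}\le1/(4\kappa)$ by Fact~\ref{f:mh}. Let $K$ be the $\ell_\infty$ ball of radius $3r_0$ around $\theta$. Since $\kappa(3r_0)^\alpha=1/(4\kappa)$, we have $\nabla^2F\preceq-I/(2\kappa)$ on $K$. As $\nabla F(\theta)=Ju_j$, \eqref{eq:quad} gives
\[
|\nabla F(\theta+u_j)|\le|(J+\nabla^2F(\theta))u_j|+Cb\le Cb .
\]
By strong concavity, every $\theta'\in K$ with $F(\theta')\ge F(\theta+u_j)$ lies within distance $Cb$ of $\theta+u_j$. In the nonconcave case, the search region contains $\theta+u_j$ and is contained in $K$, so this applies to $\theta_j$. In the concave case, it shows that the unique maximizer over $K$ is interior to $K$. That point is then the unique global maximizer.
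\end{proof}

Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:pilot} holds for $j=1,2,3$. It depends only on batches $0$ to $3$, which also determine $T$ and $g$. Write $S(x_1,\dots,x_R)=\sum_iT(x_i)$. The next lemma shows that a genuine block can be regenerated from $S$.

\begin{lemma}\label{lem:regen}
Given batches $0$ to $3$, let $\tilde P$ be the output law of Step 4 when $t$ is the value of $S$ on a fresh draw from $P^R$. Then
\[
\E\big[\mathbf 1_{\mathcal G}\,\TV(\tilde P,P^R)\big]\le C\sqrt R\,\delta .
\]
On $\mathcal G$, the entropy of $S$ under $P^R$ is at most $CdL$.
\end{lemma}

\begin{proof}
On $\mathcal G$, we combine \eqref{eq:quad} with an expansion from $\theta+u_j$ to $\theta_j$. Since $b|u_j|+b^2\le C\delta$, we obtain
\[
\ell_{\theta_j}=\ell+\ip{\theta_j-\theta}s+\tfrac12u_j^\top Hu_j+O(\delta),\qquad |s_{\theta_j}-s-Hu_j|\le Cb .
\]
Put $v=\theta-\theta_1$, so that $|v|\le C\sqrt{d/n}$. Rounding changes $\ip v{s_{\theta_3}}$ by at most $|v|/\sqrt d\le C\delta$. Hence the function $\psi=g+\ip vT-\ell$ satisfies, uniformly in $x$,
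\begin{align*}
\psi&=\tfrac12u_1^\top Hu_1-\tfrac12(u_1-u_2)^\top H(u_1-u_3)-u_1^\top Hu_3+O(\delta)\\
&=\tfrac12\big(u_1^\top Hu_2-u_1^\top Hu_3-u_2^\top Hu_3\big)+O(\delta).
\end{align*}
The term $u_1^\top Hu_1$, which has order $d/n$, has cancelled. This is the purpose of the correction in $g$. For fixed $x$, $j\ne k$ and $|\lambda|\le cn$, independence and Fact~\ref{f:sg}(a) give
\[
\E e^{\lambda u_j^\top H(x)u_k}\le\E e^{C\lambda^2|u_j|^2/n}\le e^{C\lambda^2d/n^2}.
\]
By~\eqref{eq:scales} we may take $\lambda=\pm3/\delta$, and the right side is then at most $C$. H\"older's inequality yields $\E[\mathbf 1_{\mathcal G}e^{|\psi(x)|/\delta}]\le C$, and so $\E[\mathbf 1_{\mathcal G}(e^{\psi(x)/2}-1)^2]\le C\delta^2$. Integrating over $x$ from $P$ gives $\E[\mathbf 1_{\mathcal G}D^2]\le C\delta^2$, where $D=\|\sqrt{pe^\psi}-\sqrt p\|_{L^2}$.

In particular, $pe^\psi=e^{g+\ip vT}$ is almost surely integrable on $\mathcal G$. Let $Q$ be its normalization, so that $D_H(P,Q)\le2D$. The factor $e^{\ip vS}$ is constant on each level set of $S$. Step 4 therefore samples from $Q^R$ conditioned on $S=t$, and computing $S$ and applying Step 4 maps $Q^R$ to itself. It follows that $\TV(\tilde P,P^R)\le2\TV(P^R,Q^R)\le4\sqrt R\,D$, which proves the first claim.

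On $\mathcal G$ we have $|T-s|\le C\sqrt d$. Each coordinate of $d\cdot S$ is thus an integer whose expected absolute value is at most $Cd^3$. Such a variable has entropy at most $CL$, and the second claim follows by subadditivity.
\end{proof}

We turn to the synthetic points. In the next three lemmas, $u=u_4$, and $Z=(Z_1,\dots,Z_m)$ has law $P^m_{\theta+u}$ given batch $4$. First, $Z$ looks genuine when it is viewed alone.

\begin{lemma}\label{lem:marg}
The marginal law of $Z$ is within total variation distance $C\sqrt{m\delta}$ of $P^m$.
\end{lemma}

\begin{proof}
At a cost of $1/d$, replace the law of $u$ by its law $\pi$ conditioned on being typical. Let $\Lambda_u=dP^m_{\theta+u}/dP^m$ and $M=\E_\pi\Lambda_u$, so that $Z$ has density $M$ with respect to $P^m$. Write $\mathbf H(z)=\sum_jH(z_j)$ and $\bar u(z)=\E[u\mid Z=z]$. For typical $u$ and $u'$, \eqref{eq:quad} gives
\[
\Lambda_{u+u'}(z)\ge\Lambda_u(z)\Lambda_{u'}(z)\exp\big(u^\top\mathbf H(z)u'-Cm\delta\big).
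\]
Average over independent $u,u'$ from $\pi$. The weight $\Lambda_u\Lambda_{u'}/M^2$ turns them into independent draws from the posterior given $z$. Jensen's inequality and $\|\mathbf H\|\le\kappa m$ then give
\[
\E_{u,u'}\Lambda_{u+u'}(z)\ge M(z)^2\exp\big(-\kappa m|\bar u(z)|^2-Cm\delta\big).
\]
The left side integrates to one under $P^m$. Thus $\E_Z\exp(\log M(Z)-\kappa m|\bar u(Z)|^2-Cm\delta)\le1$, and by Jensen's inequality again,
\[
\KL(Z\|P^m)\le Cm\delta+\kappa m\,\E|\bar u(Z)|^2 .
\]
The density of $\pi$ with respect to the unconditioned law of $u$ is at most $2$. So Fact~\ref{f:sg}(b) gives $\E|\bar u(Z)|^2\le C(I(u;Z)+1)/n$. By~\eqref{eq:kl}, $I(u;Z)\le\E_\pi\KL(P^m_{\theta+u}\|P^m)\le Cmd/n$. The divergence is therefore at most $Cm\delta+Cm^2d/n^2\le Cm\delta$, using~\eqref{eq:scales}. Pinsker's inequality finishes the proof.
\end{proof}

Next, a short message about $Z$ is nearly independent of batch $4$.

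\begin{lemma}\label{lem:sdpi}
Let $W$ be a channel from $\mathcal X^m$ to a countable set, and suppose that some law $\nu$ satisfies $\KL(W(z)\|\nu)\le k$ for all $z$. For $w\in\R^d$, let $\nu_w$ be the output law on input $P^m_{\theta+w}$. Then
\[
\E_u\TV(\nu_u,\E\nu_u)\le C\sqrt{mk/n}+Cm\delta .
\]
\end{lemma}

\begin{proof}
Fix $w,h\in\R^d$. Feed the channel $z$ drawn from $P^m_{\theta+w}$, call the output $O$, and let $\mathbf s=\sum_js_{\theta+w}(z_j)$. The vector $\mathbf s$ is $\kappa m$-subgaussian and $I(\mathbf s;O)\le k$. Hence $\E|\E[\mathbf s\mid O]|^2\le2\kappa mk$ by Fact~\ref{f:sg}(b).

Let $\Lambda=dP^m_{\theta+w+h}/dP^m_{\theta+w}$. By~\eqref{eq:taylor}, $|\log\Lambda-\ip h{\mathbf s}|\le\kappa m|h|^2/2$. If $m|h|^2\le1$, subgaussianity then gives $\E(\Lambda-1-\ip h{\mathbf s})^2\le Cm^2|h|^4$. The likelihood ratio of the outputs is $\E[\Lambda\mid O]$, so
\[
D_H^2(\nu_{w+h},\nu_w)\le2\,\E\ip h{\E[\mathbf s\mid O]}^2+Cm^2|h|^4 .
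\]
This also holds when $m|h|^2>1$, because $D_H^2\le2$. Now let $h=\xi(X)/n$ for an independent draw $X$ from $P$. Since $\E\xi\xi^\top=J^{-1}\preceq\kappa I$ and $\E|\xi|^4\le Cd^2$, we get, for every $w$,
\[
\E_X D_H^2(\nu_{w+\xi(X)/n},\nu_w)\le\frac{Cmk}{n^2}+\frac{Cm^2d^2}{n^4}.
\]
Write $u=\sum_i\xi_i/n$. For each output value $o$, apply Fact~\ref{f:es} with $F=\sqrt{\nu_u(o)}$ and $F_i=\sqrt{\nu_{u-\xi_i/n}(o)}$, and sum over $o$. For an independent copy $u'$ of $u$, this gives
\[
\E D_H^2(\nu_u,\nu_{u'})=2\sum_o\Var\sqrt{\nu_u(o)}\le\frac{Cmk}n+\frac{Cm^2d^2}{n^3}.
\]
The lemma follows from $\E\TV(\nu_u,\E\nu_u)\le\E\TV(\nu_u,\nu_{u'})$ and~\eqref{eq:scales}.
\end{proof}

Together these show that a symmetric statistic of low entropy forgets where the synthetic points came from.

\begin{lemma}\label{lem:forget}
Let $S$ be a fixed symmetric function on $\mathcal X^R$ with countable range, whose law $\nu$ under $P^R$ has entropy at most $B$. Let $\tilde\nu_u$ be the law of $S(Z,X)$ given $u$, where $X$ is an independent draw from $P^{R-m}$. Then
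\[
\E_u\TV(\tilde\nu_u,\nu)\le C\left(\frac{m^2B}{nR}\right)^{1/3}+C\sqrt{m\delta}.
\]
\end{lemma}

\begin{proof}
Let $W_0(z)$ be the law of $S(z,X)$. Under $P^R$, take $\lfloor R/m\rfloor$ disjoint groups of $m$ coordinates. The groups are independent, so their mutual informations with $S$ sum to at most $B$. By symmetry these mutual informations are equal. Therefore
\[
\E_{z\sim P^m}\KL(W_0(z)\|\nu)\le2mB/R .
\]
Set $\tau=(m^2B/(nR))^{1/3}$ and $k=2mB/(R\tau)$. Call $z$ \emph{bad} if $\KL(W_0(z)\|\nu)>k$. By Markov's inequality, the bad set has $P^m$-measure at most $\tau$. By Lemma~\ref{lem:marg}, $Z$ is bad with probability at most $\tau+C\sqrt{m\delta}$.

Define $W(z)=\nu$ for bad $z$ and $W(z)=W_0(z)$ otherwise, and let $\nu_u$ be as in Lemma~\ref{lem:sdpi}. Then $\E\TV(\tilde\nu_u,\nu_u)\le\tau+C\sqrt{m\delta}$. Since $W_0$ maps $P^m$ to $\nu$, Lemma~\ref{lem:marg} also gives $\TV(\E\nu_u,\nu)\le\tau+C\sqrt{m\delta}$. Finally, $mk/n=2\tau^2$, so Lemma~\ref{lem:sdpi} gives $\E\TV(\nu_u,\E\nu_u)\le C\tau+Cm\delta$. Adding the three bounds proves the lemma.
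\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We pass from the output of Algorithm 1 to a genuine dataset in three steps.

First, draw $Z$ from $P^m_{\theta+u_4}$ in place of $P^m_{\theta_4}$. By Lemma~\ref{lem:pilot}, \eqref{eq:kl} and Pinsker's inequality, this changes the output law by at most $3/d+C\sqrt m\,b\le Cm\delta$.

Second, condition on batches $0$ to $3$, and assume $\mathcal G$ at a cost of $9/d$. The function $S$ is now fixed, and its entropy is at most $CdL$. Replace $t$ by the value of $S$ on a fresh draw from $P^R$. By Lemma~\ref{lem:forget} and~\eqref{eq:R}, this changes the joint law of $t$ and batch $4$ by at most $C\eta^{1/5}+C\sqrt{m\delta}$. The unused part of batch $5$ is independent of both.

Third, replace $(Y_1,\dots,Y_R)$ by a fresh draw from $P^R$. By Lemma~\ref{lem:regen} and~\eqref{eq:R}, this costs at most $C\eta^{1/5}$ on average over batches $0$ to $3$.

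The result has law $P^{6n+m}$. Since $m\delta\le\sqrt\eta$, the total cost is at most $C\eta^{1/5}$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By monotonicity it suffices to treat $n=\lfloor c(d/L^3)^{2/(2+\alpha)}\rfloor$, where $L=\log d$. Put
\[
k=2n,\qquad \gamma=\frac1{8\sqrt n},\qquad r=\frac{\gamma\sqrt d}2,\qquad N=\lceil e^{d/32}\rceil .
\]

\emph{The centers.} For each secret $w\in\mathbb F_2^k$ and each $j\le N$, choose $z_{w,j}$ independently and uniformly from $\{\pm\gamma\}^d$. Two centers differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$, and there are at most $e^{d/16+o(d)}$ pairs. So with probability $1-o(1)$, all centers are at Euclidean distance at least $2r$ from one another.

Let $\Gamma_z$ be the law of $n$ draws from $\mathcal N(z,I)$. Let $\bar\Gamma$ be its average over $z\in\{\pm\gamma\}^d$, and let $\bar\Gamma_w$ be its average over $z_{w,1},\dots,z_{w,N}$. Under $\Gamma_0$, the ratio $d\Gamma_z/d\Gamma_0$ has second moment $e^{n\gamma^2d}=e^{d/64}$. By Cauchy--Schwarz and the independence of the centers,
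\[
\E\,\TV(\bar\Gamma_w,\bar\Gamma)\le(e^{d/64}/N)^{1/2}\le e^{-d/128}.
\]
We can therefore fix $2r$-separated centers for which the average of $\TV(\bar\Gamma_w,\bar\Gamma)$ over $w$ is $o(1)$.

\emph{The family.} Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. A sample is a triple $(y,a,t)$. The vector $y$ has law $\mathcal N(\theta,I)$ and is independent of $(a,t)$, the vector $a$ is uniform on $\mathbb F_2^k$, and $t$ is a bit. If $|\theta-z_{w,j}|<r$ for some center, then
\[
\Pr\big[t=\ip aw\mid a\big]=\frac1{1+e^{-2L\beta(\theta)}},\qquad \beta(\theta)=\chi\big(|\theta-z_{w,j}|^2/r^2\big).
\]
For all other $\theta$, we set $\beta(\theta)=0$ and let $t$ be uniform.

Up to a constant, the log-likelihood is $-|y-\theta|^2/2+\phi(\theta)$, where $\phi=-\log(1+e^{\pm2L\beta})$ and the sign is constant on each ball. For $i\le3$, the $i$th derivative of $\beta$ has norm at most $C/r^i$ as a multilinear form. Hence $\|\nabla^2\phi\|\le CL^3/r^2$, and the third derivative of $\phi$ has norm at most $CL^3/r^3$. Using $r^2=d/(256n)$ and $|\cdot|\le\sqrt d\,\|\cdot\|_\infty$, we get
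\[
\|\nabla^2\phi(\theta)-\nabla^2\phi(\theta')\|\le\frac{CL^3}{r^2}\left(\frac{|\theta-\theta'|}r\right)^{\alpha}\le\frac{CL^3n^{1+\alpha/2}}d\,\|\theta-\theta'\|_\infty^\alpha .
\]
For small $c$, the last coefficient is at most $1$ and $\|\nabla^2\phi\|\le1/2$. The Hessian of the log-likelihood then lies between $-\frac32I$ and $-\frac12I$. This gives concavity, (R1) and (R2) with $\kappa=2$.

\emph{The verifier.} Let $\theta=z_{w,j}$ for uniformly random $(w,j)$. The verifier accepts $n+1$ triples if their vectors $a$ are linearly independent and all of them satisfy $t=\ip aw$. A genuine dataset is rejected with probability at most $2^{n+1-k}+(n+1)e^{-2L}=o(1)$.

Now consider any amplifier. Up to total variation distance $o(1)$, the Gaussian parts of its input are independent of $w$ and all $n$ input labels are correct. In that idealized experiment, $w$ is uniform, given the input, on the solutions of the $n$ input equations. If the output vectors are linearly independent, one of them lies outside the span of the input vectors, and its label is correct with probability $1/2$. The verifier thus accepts with probability at most $1/2+o(1)$. For some center, the amplifier has error at least $1/2-o(1)>1/3$.
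\end{proof}

\subsection{Lower Bound for Learning}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Suppose that $\theta\in\Theta$ and $|h|\le t$, where $t\le1$ is a small enough constant. By (R1) and (R2),
\[
\int\sqrt{p_{\theta+h}\,p_{\theta-h}}=\E_\theta\exp\big(\tfrac12h^\top H_\theta h+O(|h|^{2+\alpha})\big)\le1-\frac{|h|^2}{4\kappa}.
\]
Hence $\TV(P_{\theta+h},P_{\theta-h})\ge|h|^2/(4\kappa)$. A ball of radius $t$ inside $\Theta$ contains $2^d$ points at mutual distance at least $t/2$. The corresponding distributions are at total variation distance at least $t^2/(64\kappa)$ from one another. By~\eqref{eq:kl}, their pairwise KL divergences are at most $2\kappa t^2$. Fano's inequality gives the claim.
\end{proof}

\section{Proofs: Location Families}

Let $\xi$ have density $f$, which we take to have mean zero. The Poincar\'e inequality implies that $\xi$ has all moments and that $\E\xi\xi^\top\preceq I$. It also passes to product measures with the same constant~\cite{BGL}. Integration by parts gives $\E G(\xi)=0$, $\E\,\xi G(\xi)^\top=I$ and $J=\E\nabla^2V(\xi)$. Consequently $I\preceq J\preceq\kappa I$.

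\subsection{Upper Bound}

We show that Algorithm 2 has error at most $C\sqrt d/n$. Applying it $m$ times then proves the upper bound in Theorem~\ref{thm:loc}. The algorithm commutes with translations, so we may assume that $\theta=0$. For $y=(y_1,\dots,y_n)$, define
\[
w(y)=\Delta+\frac1n\sum_iJ^{-1}G(y_i-\Delta),\qquad w_0(y)=\frac1n\sum_iJ^{-1}G(y_i),\qquad \rho=w-w_0 .
\]

\begin{lemma}\label{lem:onestep}
If $y_1,\dots,y_n$ are independent draws from $f$, independent of $\Delta$, then $\E|\rho|^2\le Cd/n^2$ and $\E|w|^2\le Cd/n$.
\end{lemma}

\begin{proof}
The average $\Delta$ has mean zero, satisfies $\E|\Delta|^2\le d/n$, and obeys a Poincar\'e inequality with constant $1/n$. Let $\Psi(h)=Jh+\E G(\xi-h)$. Given $\Delta$, the vector $J\rho$ has mean $\Psi(\Delta)$ and total variance at most $\kappa^2|\Delta|^2/n$. It remains to bound $\E|\Psi(\Delta)|^2$.

For any random vector $W$, Cauchy--Schwarz applied to each row gives
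\begin{equation}\label{eq:bessel}
\|\E\,WG(\xi)^\top\|_F^2\le\kappa\,\E|W|^2 .
\end{equation}
By integration by parts, $\nabla\Psi(h)=\E[(G(\xi)-G(\xi-h))G(\xi)^\top]$. So $\|\nabla\Psi(h)\|_F^2\le\kappa^3|h|^2$, and the Poincar\'e inequality bounds the total variance of $\Psi(\Delta)$ by $\kappa^3d/n^2$.

For the mean, fix a unit vector $e$ and let $\phi=\ip e\Psi$. Then $\phi(0)=0$ and $\nabla^2\phi(h)=\E[\nabla^2V(\xi-h)e\,G(\xi)^\top]$, so $\|\nabla^2\phi\|_F^2\le\kappa^3$ by~\eqref{eq:bessel}. For $0\le t\le1$, the vector $\nabla\phi(t\Delta)$ therefore has total variance at most $\kappa^3/n$. Since $\E\Delta=0$,
\[
\E\phi(\Delta)=\int_0^1\E\ip\Delta{\nabla\phi(t\Delta)-\E\nabla\phi(t\Delta)}\,dt\le\sqrt{\frac dn}\sqrt{\frac{\kappa^3}n}.
\]
Thus $|\E\Psi(\Delta)|^2\le\kappa^3d/n^2$, which proves the first bound. The second follows from $\E|w_0|^2=\tr(J^{-1})/n\le d/n$.
\end{proof}

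We also need the following standard inequality.

\begin{fact}\label{f:ibp}
Let $e^{-U}$ be a probability density on $\R^N$ with all moments finite, where $U$ is twice continuously differentiable and $\|\nabla^2U\|\le\kappa$. Every continuously differentiable Lipschitz vector field $F$ satisfies
\[
\E\big(\ip{\nabla U}F-\dv F\big)^2\le\kappa\,\E|F|^2+\E\|\nabla F\|_F^2 .
\]
\end{fact}

Indeed, for smooth $F$ with compact support, two integrations by parts show that the left side equals $\E[F^\top\nabla^2U\,F+\tr((\nabla F)^2)]$. The general case follows by truncation and mollification.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:loc}]
Condition on $X_{n+1},\dots,X_{2n}$, which fixes $\Delta$. Let $U(y_0,y)=\sum_{i=0}^nV(y_i)$, $\pi=e^{-U}$ and $a(\zeta)=J^{-1}G(\zeta)/n$. For $t\in[0,1]$, define $\Phi_t(\zeta,x)=(y_0,y)$ by
\[
y_i=x_i-t\,a(\zeta)\quad(1\le i\le n),\qquad y_0=\zeta+t\,w(y).
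\]
The map $\Phi_0$ is the identity, and Algorithm 2 applies $\Phi_1$ to a draw from $\pi$. Each $\Phi_t$ is a composition of two shears, so it is a bijection that preserves Lebesgue measure. Let $v_t=(\partial_t\Phi_t)\circ\Phi_t^{-1}$. Differentiating $\pi\circ\Phi_t$ in $t$ and changing variables gives
\begin{equation}\label{eq:flow}
2\TV(\Phi_1(\pi),\pi)=\int|\pi\circ\Phi_1-\pi|\le\int_0^1\E_\pi\big|\ip{\nabla U}{v_t}\big|\,dt .
\end{equation}
In the last expectation, $y_0,\dots,y_n$ are independent draws from $f$.

Fix $t$ and write $\zeta=y_0-tw(y)$. Let $A=\sum_i\partial w/\partial y_i$, and note that $\|\partial w/\partial y_i\|\le\kappa/n$ and $\|A\|\le\kappa$. The velocity of $y_0$ is $w-tAa(\zeta)$, and that of every other point is $-a(\zeta)$. Since $\sum_{i\ge1}\ip{G(y_i)}{a(y_0)}=\ip{G(y_0)}{w_0}$, we obtain
\begin{equation}\label{eq:energy}
\ip{\nabla U}{v_t}=\ip{G(y_0)}\rho+\sum_{i=1}^n\ip{G(y_i)}{F}-\ip{G(y_0)}{F'},
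\end{equation}
where $F=a(y_0)-a(\zeta)$ and $F'=tAa(\zeta)$. The first term has second moment at most $\kappa\E|\rho|^2$, because $\rho$ does not depend on $y_0$.

For the second term, regard $(F,\dots,F)$ as a vector field in $(y_1,\dots,y_n)$. Its squared norm is at most $\kappa^2|w|^2/n$. Its Jacobian consists of $n^2$ blocks of the form $\frac tnJ^{-1}\nabla^2V(\zeta)\,\partial w/\partial y_j$, and so has squared Frobenius norm at most $\kappa^4d/n^2$. Its divergence is
\[
\frac tn\tr\big(J^{-1}\nabla^2V(\zeta)A\big).
\]
For the third term, regard $F'$ as a vector field in $y_0$. Its squared norm is at most $C(|G(y_0)|^2+|w|^2)/n^2$. Its Jacobian is $\frac tnAJ^{-1}\nabla^2V(\zeta)$, whose squared Frobenius norm is at most $\kappa^4d/n^2$. By cyclicity of the trace, the two fields have the same divergence.

We subtract this common divergence from both terms in~\eqref{eq:energy}, and apply Fact~\ref{f:ibp} to each with the remaining variables held fixed. This gives
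\[
\E_\pi\ip{\nabla U}{v_t}^2\le C\big(\E|\rho|^2+\E|w|^2/n+d/n^2\big).
\]
By Lemma~\ref{lem:onestep}, the average of the right side over $\Delta$ is at most $Cd/n^2$. The error of Algorithm 2 is the average of $\TV(\Phi_1(\pi),\pi)$ over $\Delta$, so~\eqref{eq:flow} bounds it by $C\sqrt d/n$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:loc}]
Outputs can be discarded, so it suffices to treat $m=\lceil C_1n/\sqrt d\rceil$ for a large constant $C_1$. For $d\ge C_1^2$ we have $m\le n$. Draw $\theta$ from the standard Gaussian density $\varphi$. For $x\in(\R^d)^N$, define the information density
\[
\imath_N(\theta;x)=\log\frac{\prod_if(x_i-\theta)}{\int\prod_if(x_i-\theta')\varphi(\theta')\,d\theta'} .
\]
On genuine data $x_i=\theta+\xi_i$, its mean $I_N$ is the mutual information between $\theta$ and the data, and
\begin{equation}\label{eq:idens}
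\imath_N=-\log\int\exp\Big(\sum_i[V(\xi_i)-V(\xi_i-h)]\Big)\varphi(\theta+h)\,dh .
\end{equation}

\emph{Concentration.} Let $\theta'=\theta+h$ be a draw from the posterior. The gradient of~\eqref{eq:idens} in $\theta$ is the posterior mean of $\theta'$, whose expected squared norm is at most $d$. The gradient in $\xi_i$ is the posterior mean of $G(\xi_i-h)-G(\xi_i)$, whose expected squared norm is at most $\kappa^2\E|h|^2$. Now $\E|h|^2$ is twice the minimum mean squared error for estimating $\theta$. Comparison with the sample mean gives $\E|h|^2\le2d/N$. The Poincar\'e inequality for $(\theta,\xi_1,\dots,\xi_N)$ therefore yields $\Var\imath_N\le3\kappa^2d$.

\emph{Growth.} The sample mean has mean squared error at most $d/N$, and Gaussians maximize entropy for a given second moment. Hence $I_N\ge\frac d2\log N$. In the other direction, apply Jensen's inequality to~\eqref{eq:idens} with $h$ drawn from $\mathcal N(0,I/(\kappa N))$. This gives
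\[
I_N\le\frac d2+\E_\theta\KL\big(\mathcal N(\theta,I/(\kappa N))\,\|\,\mathcal N(0,I)\big)\le d+\frac d2\log(\kappa N).
\]
Take $N=n+m$ and $N'=\lceil e^3\kappa\rceil N$. The two bounds imply $I_{N'}-I_N\ge d/2$. For conditionally independent and identically distributed observations, the increments $I_{j+1}-I_j$ are nonincreasing. So for large enough $C_1$,
\[
I_N-I_n\ge\frac{md}{2N'}\ge cC_1\sqrt d>20\kappa\sqrt d+3 .
\]

\emph{The verifier.} Accept a dataset $Y$ of size $N$ if $\imath_N(\theta;Y)\ge I_N-10\kappa\sqrt d$. By Chebyshev's inequality, genuine data are accepted with probability at least $0.97$.

Suppose instead that an amplifier produces $Y$ from $n$ genuine samples $X$. Reweighting by $e^{-\imath_n(\theta;X)}$ makes $\theta$ independent of $(X,Y)$, and $\int e^{\imath_N(\theta;y)}\varphi(\theta)\,d\theta=1$ for every $y$. Therefore
\[
\E\exp\big(\imath_N(\theta;Y)-\imath_n(\theta;X)\big)=1 .
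\]
By the inequalities of Markov and Chebyshev, with probability at least $0.92$ we have
\[
\imath_N(\theta;Y)\le\imath_n(\theta;X)+3\le I_n+10\kappa\sqrt d+3 ,
\]
and then the verifier rejects. For some $\theta$, the amplifier has error at least $0.97-0.08>1/3$.
\end{proof}

\end{document}
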